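# Robustness without a trade-off in event study settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** With staggered adoption, the efficient difference-in-differences (DID) estimator uses the strongest parallel trends assumption. It is widely believed to pay for its precision with lower robustness. We test this belief by letting parallel trends fail because units choose when to adopt, using past outcomes and any other information they have. When selection is weak, the worst-case squared bias of a linear DID estimator is proportional to its variance minus a constant. The efficient estimator is then the most robust of all DID estimators, linear or not. Our main theorem removes every restriction on the strength of selection. For Gaussian outcomes, no DID estimator improves on the worst-case bias of the efficient one by more than a factor $C\sqrt{\log(e/\eta)}$, where $\eta$ is the never-treated share and $C$ is universal. The factor does not depend on the number of cohorts or periods, the serial correlation, the target, or what else decision makers know, and its order is sharp. We also characterize when a trade-off does arise under weak selection. This requires that decision makers see the pre-trends only in part.

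## 1 Introduction

In a staggered design, treated units can be compared with never-treated or with not-yet-treated units. Changes can be measured from the last pre-treatment period or from many periods. Callaway and Sant'Anna (2021), Sun and Abraham (2021) and Borusyak, Jaravel and Spiess (2024) make these choices differently.

Marcus and Sant'Anna (2021), henceforth M&S, traced such choices to different parallel trends assumptions (PTAs). The strongest PTA covers all cohorts and periods. It is overidentifying and leads to an efficient GMM estimator, for which Chen, Sant'Anna and Xie (2025) give a closed form. Weaker PTAs lead to estimators that leave some restrictions unused. M&S describe the choice as a trade-off between robustness and efficiency, and this view is now standard (Roth et al., 2023; de Chaisemartin and D'Haultfœuille, 2023; Igarashi, 2026).

A weaker assumption need not give a smaller bias once both assumptions fail. A leading reason for failure is that adoption responds to outcomes (Ashenfelter and Card, 1985). In this paper we hold fixed the distribution of untreated outcomes and the cohort shares, and let the adoption rule vary. We then ask which estimator has the smallest worst-case bias. The competitors are all estimators that are consistent under the strongest PTA, including pre-test and shrinkage estimators.

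Suppose that decision makers know their own past outcome changes. They may also know their fixed effects, hold private signals, or foresee the future. We obtain two results.

First, when selection has small strength $\kappa$, every linear DID estimator satisfies
$$
\text{worst-case bias}=\kappa\sqrt{\text{variance}-V_0}+o(\kappa),
$$
where $V_0$ is the same for all of them. The rankings by robustness and by efficiency therefore coincide. No nonlinear estimator does better than the efficient one (Theorem 3.1).

Second, for Gaussian outcomes we allow all adoption rules, including deterministic thresholds that violate overlap. The worst-case bias is then the value of a constrained optimal stopping problem, and is no longer a function of the variance. Even so, the efficient estimator is minimax up to a factor $C\sqrt{\log(e/\eta)}$, and this order cannot be improved (Theorem 4.1). With one adoption date it is exactly minimax. There is no such guarantee for the estimators based on weaker PTAs, whose worst-case bias can be arbitrarily many times larger.

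We also derive the robustness–efficiency frontier for decision makers who do not know their past outcomes. An implementation lag is one such case, and it can favor the estimator that M&S built on their weaker PTA.

Several lines of work are related. Ghanem, Sant'Anna and Wüthrich (2022) and Marx, Tamer and Tang (2024) study when selection is compatible with parallel trends, and the former also decompose the resulting bias. Arkhangelsky and Hirshberg (2023), Zhang (2026) and Wang and Xu (2026) give estimators whose bias under dynamic selection vanishes as the pre-treatment period grows. Our results hold at any fixed panel length, where some bias is generally unavoidable, and compare an estimator with the best possible one.

For unrestricted local perturbations of a moment model, worst-case bias is known to be proportional to the standard error. See Andrews, Gentzkow and Shapiro (2020), Armstrong and Kolesár (2021), and the related results of Kitamura, Otsu and Evdokimov (2013). Theorem 3.1 carries this idea to perturbations that change only the adoption rule and respect the timing of information. It uses the hazard expansion familiar from missing data theory (Robins, Rotnitzky and Zhao, 1995). These local arguments do not give Theorem 4.1, for which we know of no precedent.

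Section 2 sets up the framework. Sections 3 and 4 treat weak and unrestricted selection. Section 5 discusses estimation of the weights, Section 6 compares the usual estimators, and Section 7 concludes. Proofs are in the Appendix.

## 2 Difference-in-differences with endogenous treatment timing

### 2.1 Framework

There are periods $t=1,\dots,T$. A unit is first treated at date $G$ and stays treated. The set of adoption dates is $\mathcal G\subset\{2,\dots,T\}$. Never-treated units have $G=\infty$, and $\bar{\mathcal G}=\mathcal G\cup\{\infty\}$. The observed outcome is $Y_t$ and the untreated potential outcome is $Y_t(0)$.

**Assumption 2.1 (Sampling).** We observe $n$ independent copies of $(G,Y_1,\dots,Y_T)$. All outcomes have finite variance, and $p_g=\mathbb P(G=g)>0$ for $g\in\bar{\mathcal G}$.

**Assumption 2.2 (No anticipation effects).** $Y_t=Y_t(0)$ for $t<G$.

We write $\eta=p_\infty$. For arbitrary fixed weights $w_{g,t}$, the target is
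$$
\theta=\sum_{g\in\mathcal G}\sum_{t\ge g}w_{g,t}ATT(g,t),\qquad ATT(g,t)=\mathbb E[Y_t-Y_t(0)\mid G=g].
$$
This covers single group-time effects, event-study coefficients and overall averages.

Let $X_t=\Delta Y_t(0)-\mathbb E[\Delta Y_t(0)]$ and $X=(X_2,\dots,X_T)'$. The history before date $g$ is $X_{<g}=(X_2,\dots,X_{g-1})'$, which is empty for $g=2$. We study processes for which $\Sigma=\operatorname{Var}(X)$ is nonsingular, and write $\Sigma_g=\operatorname{Var}(X_{<g})$. The *strong PTA*, Assumption 2.5 of M&S, is $\mathbb E[X\mid G]=0$. We do not assume it.

### 2.2 The different adoption rules

The information available when adoption at date $g$ is decided is a $\sigma$-field $\mathcal I_g$. These $\sigma$-fields increase with $g\in\bar{\mathcal G}$, and $X$ is $\mathcal I_\infty$-measurable.

An *adoption rule* is a family $q=(q_g)_{g\in\bar{\mathcal G}}$ of random variables with
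$$
q_g\ge0,\qquad q_g\ \text{is }\mathcal I_g\text{-measurable},\qquad \textstyle\sum_gq_g=1,\qquad \mathbb E[q_g]=p_g .
$$
Under the rule $q$, the adoption date satisfies $\mathbb P(G=g\mid\mathcal I_\infty)=q_g$. Initial levels and treated outcomes are unrestricted. The *benchmark* rule $q=p$ makes $G$ independent of $X$, so that the strong PTA holds.

**Assumption 2.3 (Informed decision makers).** $X_{<g}$ is $\mathcal I_g$-measurable for every $g\in\mathcal G$.

Two examples show the range of this assumption.

* In the *two-way model*, $Y_t(0)=\alpha+\lambda_t+\varepsilon_t$ with $\alpha$ independent of the mean-zero shocks, and $\mathcal I_g=\sigma(\varepsilon_s:s<g)$. Any way of choosing $G$ from the fixed effect, past outcomes and independent costs defines a rule. Selection on $\alpha$ alone gives the benchmark.
* If $\mathcal I_g=\sigma(X)$ for all $g$, the rules generate every joint distribution of $(G,X)$ with the given marginals. They then generate every possible violation of parallel trends.

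For $k\in\mathcal G$ and $g\in\bar{\mathcal G}$, define
$$
h_k=\frac{p_k}{\mathbb P(G\ge k)},\qquad \omega_k=p_k(1-h_k),\qquad M_k(g)=1\{g=k\}-h_k1\{g\ge k\}.
$$
We measure the strength of selection by the mean-square contingency between $G$ and $\mathcal I_\infty$,
$$
\kappa(q)^2=\sum_{g\in\bar{\mathcal G}}\mathbb E[(q_g-p_g)^2]/p_g .
$$
The *pre-trend gap* at date $g$ is the identified vector
$$
\gamma_g=\mathbb E[X_{<g}\mid G=g]-\mathbb E[X_{<g}\mid G>g].
$$

**Lemma 2.1.** *The adoption rules are exactly the nonnegative families*
$$
q_g=p_g\Big(1+\sum_{k\in\mathcal G}M_k(g)f_k\Big),
$$
*where each $f_k$ is bounded, $\mathcal I_k$-measurable and has mean zero. Moreover, $\mathbb E[M_k(G)\mid\mathcal I_\infty]=\omega_kf_k$, $\ \kappa(q)^2=\sum_k\omega_k\mathbb E[f_k^2]$, and $\gamma_k=\mathbb E[f_kX_{<k}]$.*

### 2.3 The different estimators

A *DID estimator* is any sequence of statistics that is consistent for $\theta$ whenever Assumptions 2.1 and 2.2 and the strong PTA hold, with shares $p$. It is *linear* if it is a fixed linear combination of cohort-period sample means.

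Under a rule $q$, the asymptotic bias of $\hat\theta$ is $\inf\{c\ge0:\mathbb P(|\hat\theta-\theta|>c)\to0\}$. Let $\mathcal B_\kappa(\hat\theta)$ be its supremum over rules with $\kappa(q)\le\kappa$, and $\mathcal B_\infty(\hat\theta)$ its supremum over all rules. Our lower bounds hold however the initial levels and treated outcomes are specified.

The estimator that M&S derive from their weaker PTA is a convenient origin. It estimates $ATT(g,t)$ by adding up, over $s=g,\dots,t$, the difference in the mean of $\Delta Y_s$ between cohort $g$ and the units with $G>s$. Following Harmon (2023) we call it *stepwise*, and write $\hat\theta_{\rm step}$ for the implied estimator of $\theta$. Define
$$
Z_g=\sum_{t\ge g}\Big(\frac{w_{g,t}}{p_g}+\frac{\sum_{k\le g}w_{k,t}}{\mathbb P(G>g)}\Big)(X_g+\dots+X_t).
$$

**Lemma 2.2.** *The linear DID estimators are exactly*
$$
\hat\theta(\beta)=\hat\theta_{\rm step}-\sum_{g\in\mathcal G}\omega_g\beta_g'\hat\gamma_g,\qquad \beta_g\in\mathbb R^{g-2}.
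$$
*Let $R_g=Z_g-\beta_g'X_{<g}$ and $m_g=\mathbb E[R_g\mid\mathcal I_g]$. Under the rule $q$, $\hat\theta(\beta)$ converges to $\theta+b(\beta,q)$, where*
$$
b(\beta,q)=\sum_g\omega_g\mathbb E[f_gm_g].\tag{2.1}
$$
*At the benchmark, with effects that are constant within each cohort and period, its asymptotic variance is*
$$
V(\beta)=\sum_g\omega_g\mathbb E[R_g^2].\tag{2.2}
$$

In the lemma, cohorts are pooled with the weights $p$. Using sample shares, or a consistent estimate of $\beta$, changes neither formula. With arbitrary effects, (2.2) is the variance of the error relative to the in-sample average effects.

By (2.2), the variance is minimized by the regression coefficients
$$
\beta_g^*=\Sigma_g^{-1}\mathbb E[X_{<g}Z_g].
$$
We call $\hat\theta^*=\hat\theta(\beta^*)$ the *efficient estimator*, and a star marks any quantity evaluated at $\beta^*$. It is the efficient GMM estimator under the strong PTA, with its weights fixed at their benchmark values.

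Consider the stylized example of M&S, with $T=4$, $\mathcal G=\{3,4\}$ and $\theta=ATT(3,4)$. The three coordinates of $(\gamma_3,\gamma_4)$ are the three overidentifying restrictions. The stepwise estimator has $R_3=(X_3+X_4)/\omega_3$ and $R_4=X_4/\eta$. The never-treated estimator has the same $R_3$, but $R_4=(X_3+X_4)/\eta$. It is exposed to selection on $X_3$ at date 4, because that selection determines who ends up never treated.

Call a rule *flat* if all its pre-trend gaps are zero. Flat rules are the source of our lower bounds.

**Lemma 2.3.** *Under a flat rule $q$, the bias $b(\beta,q)$ does not depend on $\beta$, and every DID estimator converges to $\theta+b(\beta,q)$.*

## 3 Is there a trade-off when selection is weak?

### 3.1 How is worst-case bias related to variance?

Define
$$
B(\beta)^2=\sum_g\omega_g\mathbb E[m_g^2],\qquad V_0=\sum_g\omega_g\mathbb E[\operatorname{Var}(Z_g\mid\mathcal I_g)].
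$$
The constant $V_0$ is the variance due to shocks that decision makers cannot foresee.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold.*

*(a) For every $\beta$ and $\kappa$, $\mathcal B_\kappa(\hat\theta(\beta))\le\kappa B(\beta)$. As $\kappa\to0$, $\mathcal B_\kappa(\hat\theta(\beta))/\kappa\to B(\beta)$. If $X$ is bounded, the inequality is an equality for all small $\kappa$.*

*(b) Every DID estimator satisfies $\liminf_{\kappa\to0}\mathcal B_\kappa(\hat\theta)/\kappa\ge\min_\beta B(\beta)$.*

*(c) Under Assumption 2.3,*
$$
B(\beta)^2=V(\beta)-V_0\qquad\text{for every }\beta .\tag{3.1}
$$
*Hence $\hat\theta^*$ attains the bound in (b).*

The researcher need not know the information structure, since it affects $V_0$ but not $\beta^*$. By (3.1), if $B^*>0$, then $B(\beta)^2/B^{*2}\ge V(\beta)/V^*$. An inefficient estimator therefore loses at least as much in robustness as in precision.

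### 3.2 What if the pre-trends are not parallel?

A rejection of the overidentifying restrictions is often taken as a reason to drop the efficient estimator. With benchmark weights, the $J$-statistic divided by $n$ converges to $J=\sum_g\omega_g\gamma_g'\Sigma_g^{-1}\gamma_g$.

**Proposition 3.1.** *Under Assumptions 2.1–2.3, every rule with $\kappa(q)\le\kappa$ has $J\le\kappa^2$ and*
$$
b(\beta,q)\in\sum_g\omega_g(\beta_g^*-\beta_g)'\gamma_g+\Big[-B^*\sqrt{\kappa^2-J},\ B^*\sqrt{\kappa^2-J}\Big].
$$
*If $X$ is bounded and $\kappa$ is small enough, then for any gaps with $J\le\kappa^2$, every point of this interval is attained by such a rule with those gaps.*

The selection that appears in the pre-trends is exactly the part that does not bias $\hat\theta^*$. Where the interval is sharp, switching to another linear estimator adds the whole change in the estimand to the worst-case bias. Andrews, Chen and Tecchio (2025) give a related reading of $J$, as the range of estimates obtainable by reweighting moments.

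### 3.3 What if decision makers do not see the pre-trends?

Now drop Assumption 2.3, and let $\tilde X_g=\mathbb E[X_{<g}\mid\mathcal I_g]$.

**Proposition 3.2.** *The coefficients that are Pareto optimal for $(V,B)$ are*
$$
\beta_g(\lambda)=\big(\Sigma_g+\lambda\mathbb E[\tilde X_g\tilde X_g']\big)^{-1}\mathbb E[(X_{<g}+\lambda\tilde X_g)Z_g],\qquad\lambda\in[0,\infty],
$$
*with $\lambda=\infty$ understood as a limit. The frontier is a single point if and only if $\mathbb E[R_g^*\tilde X_g]=0$ for all $g$.*

*This holds for every target if each $\tilde X_g$ is a linear function of $X_{<g}$. If some $\tilde X_g$ is not, then $X_g,\dots,X_T$ can be chosen so that it fails for $ATT(g,g)$.*

The frontier is the anchor regression path of Rothenhäusler et al. (2021), computed separately at each adoption date.

For an example, take the two-way model with independent, identically distributed shocks, but let decisions be made one period early, so that $\mathcal I_g=\sigma(\varepsilon_s:s<g-1)$. Then $\mathbb E[Z_g\mid\mathcal I_g]=0$, and the stepwise estimator is consistent under every rule. The efficient estimator uses older shocks and is generally biased. Here the trade-off described by M&S is real.

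## 4 Is there a trade-off when selection is unrestricted?

Theorem 3.1 is local, and it measures selection by a quadratic distance. One may suspect that this is why the variance appears. Economic models often give threshold rules, for which $\kappa(q)^2$ takes its largest possible value, the number of adoption dates. We now allow all rules.

**Assumption 4.1 (Gaussian outcomes and information).** There is a Hilbert space $H$ of centered, jointly Gaussian variables that contains $X_2,\dots,X_T$. For increasing closed subspaces $H_g$ with $H_\infty=H$, we have $\mathcal I_g=\sigma(H_g)$.

The covariance structure is arbitrary. It may include nonstationarity, random trends, factor loadings and private news. Outcomes within a cohort need not be Gaussian, and neither need the fixed effects of the two-way model.

**Theorem 4.1.** *Let Assumptions 2.1–2.3 and 4.1 hold.*

*(a) There are a universal constant $C$ and a flat rule $q^\circ$ such that $\mathcal B_\infty(\hat\theta^*)\le C\sqrt{\log(e/\eta)}\;b(\beta^*,q^\circ)$. Consequently, every DID estimator $\hat\theta$ satisfies*
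$$
\mathcal B_\infty(\hat\theta^*)\le C\sqrt{\log(e/\eta)}\;\mathcal B_\infty(\hat\theta).\tag{4.1}
$$

*(b) The order in $\eta$ is sharp. For every $\eta<1/2$ there is a three-period design in the two-way model, with independent standard normal shocks, in which*
$$
\mathcal B_\infty(\hat\theta^*)\ge\sqrt{\log(1/(2\eta))}\qquad\text{and}\qquad\mathcal B_\infty(\hat\theta_{\rm step})\le2 .
$$

*(c) With a single adoption date $g$, (4.1) holds with factor one. In that case $\mathcal B_\infty(\hat\theta(\beta))=\phi(\Phi^{-1}(p_g))\,B(\beta)/\sqrt{\omega_g}$, where $\phi$ and $\Phi$ are the standard normal density and distribution function.*

Part (a) says that any bias that strategic timing can inflict on the efficient estimator can be reproduced, up to the stated factor, with perfectly parallel pre-trends. It then affects every DID estimator. A large gain in robustness is possible only when almost all units are eventually treated. Even then the gain grows only like $\sqrt{\log(1/\eta)}$.

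The difficulty lies in obtaining a bound free of the number of cohorts. With many dates, a rule can wait for an extreme shock, and each decision distorts the pool of units left for later dates. The proof first replaces the constraints on cohort shares by prices. It then divides time into blocks over which the untreated pool roughly halves. Within a block, a threshold rule and Gaussian isoperimetry control the extremes. Across blocks, a rule that stops a quarter of the units at each stage controls the accumulated distortion.

**Remark 4.1.** Suppose that only a fraction $\epsilon$ of units time adoption strategically, so that $q=(1-\epsilon)p+\epsilon q'$ with $q'$ arbitrary. Then $b(\beta,q)=\epsilon\,b(\beta,q')$, and $q$ is flat when $q'$ is. So (4.1) also holds over this class, for every $\epsilon$.

**Remark 4.2.** Some restriction on tails is needed. With one date and equal shares, the worst-case bias is $\frac12\min_c\mathbb E|m_g-c|$. Take $T=g=3$, $\theta=ATT(3,3)$ and $\mathcal I_3=\sigma(X)$. Let $X_3=\pm N$ with probability $1/(2N^2)$ each, and $X_3=0$ otherwise. Let $X_2$ equal $X_3$ plus independent standard normal noise. As $N\to\infty$, the worst-case bias of $\hat\theta_{\rm step}$ tends to zero and that of $\hat\theta^*$ does not.

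## 5 Estimating the efficient weights

The coefficients $\beta^*$ depend on $\Sigma$. Sometimes $\Sigma$ can be estimated from data that selection does not affect, for example from a stationary model fitted before the first adoption. The plug-in estimator then has the same limit as $\hat\theta^*$, and all the results above apply to it.

Otherwise one can use the sequential regressions of Anderson (1957). For each $s$, regress $\Delta Y_s$ on a constant and $\Delta Y_2,\dots,\Delta Y_{s-1}$ among units with $G>s$, taking minimum-norm slopes if they are not unique. Apply the fitted equations recursively to forecast $Z_g$ from $X_{<g}$. Let $\hat\beta_g$ be the slope of this forecast.

**Proposition 5.1.** *Let Assumptions 2.1–2.3 hold.*

*(a) $\hat\theta(\hat\beta)$ is a DID estimator with benchmark variance $V^*$, and $\mathcal B_\kappa(\hat\theta(\hat\beta))/\kappa\to B^*$ as $\kappa\to0$.*

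*(b) Suppose that $X$ has a density and that $\mathbb E[X\mid\mathcal I_g]$ is linear in $X_{<g}$ for each $g\in\mathcal G$. Then $\hat\theta(\hat\beta)$ is consistent under every rule.*

Part (b) is the DID form of the robustness of likelihood methods to dropout at random (Laird, 1988). We do not claim that $\hat\theta(\hat\beta)$ satisfies (4.1) under strong selection on private information, since such selection also distorts the estimated covariances.

## 6 The usual estimators compared

Take $\theta=ATT(g,t)$. Let $u_g=1/\omega_g$, and let $u_k=1/\mathbb P(G>k)$ for $k>g$. For each estimator below, $R_k$ is $u_k$ times the centered difference between $Y_t(0)$ and a baseline at the listed dates, and is zero at other dates.

| Estimator | Dates $k\in\mathcal G$ | Baseline |
|---|---|---|
| Never-treated | $k\ge g$ | $Y_{g-1}(0)$ |
| Not-yet-treated | $g\le k\le t$ | $Y_{g-1}(0)$ |
| Stepwise | $g\le k\le t$ | $Y_{k-1}(0)$ |
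| Imputation | $g\le k\le t$ | average of $Y_1(0),\dots,Y_{k-1}(0)$ |
| Efficient | $g\le k\le t$ | $Y_{k-1}(0)$ plus the linear forecast of $Y_t(0)-Y_{k-1}(0)$ from $X_{<k}$ |

The first three rows follow from expansion (A.1) in the Appendix. The fourth follows because imputation is the efficient estimator under spherical errors (Borusyak, Jaravel and Spiess, 2024).

The never-treated estimator has all the terms of the not-yet-treated estimator, and possibly more. So its $V$ and $B$ are both at least as large, for every covariance matrix and every information structure. This holds even though its PTA is the weaker of the two.

For magnitudes, take the two-way model with stationary Gaussian AR(1) shocks of unit variance and autocorrelation $\rho$. Then $\mathbb E[Z_k\mid\mathcal I_k]=u_k(\rho^{t-k+1}-1)\varepsilon_{k-1}$ for $g\le k\le t$, and
$$
B^2=\sum_{g\le k\le t}\omega_ku_k^2(1-\rho^{t-k+1})^2v_k .
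$$
The stepwise estimator has $v_k=1$. For the efficient estimator, $v_k$ is the smallest variance of a combination of $\varepsilon_1,\dots,\varepsilon_{k-1}$ with weights summing to one:
$$
v_k=\frac{1+\rho}{(k-1)(1-\rho)+2\rho}.
$$

With one adoption date, the first three estimators in the table coincide. By Theorem 4.1(c), their worst-case bias over all rules is exactly $v_g^{-1/2}$ times that of the efficient estimator. With ten pre-treatment periods, this ratio is $2$ for $\rho=1/2$ and about $3.2$ for $\rho=0$. It diverges as the pre-treatment period grows.

## 7 Conclusion

When parallel trends fail because informed units choose their adoption dates, leaving restrictions unused does little for worst-case bias. Under weak selection it does nothing. Under unrestricted selection with Gaussian outcomes, it gains at most a factor of order $\sqrt{\log(e/\eta)}$. In both cases it can lose an unbounded factor.

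Knowledge about the form of the violation can still favor another estimator. Examples are an implementation lag, anticipation effects, or shape restrictions of the kind studied by Rambachan and Roth (2023). A choice made for robustness should rest on such knowledge, since the logical weakness of a PTA does not justify it.

## Appendix: Proofs

### A.1 Proofs for Section 2

If $j<k$, then $M_j$ is constant on $\{g\ge k\}$, while $M_k$ vanishes elsewhere and has mean zero under $p$. Hence $1$ and the $M_k$ form an orthogonal basis of the functions on $\bar{\mathcal G}$, with $\sum_gp_gM_k(g)^2=\omega_k$. Computing the coefficients gives, for any scalar or vector family $(y_g)$,
$$
y_g=\sum_jp_jy_j+\sum_{k\in\mathcal G}M_k(g)(y_k-y_{>k}).\tag{A.1}
$$
Here $y_{>k}$ is the $p$-weighted average over $g>k$. We define $y_{\ge k}$ in the same way.

**Proof of Lemma 2.1.** Expand $g\mapsto q_g/p_g$ in this basis. The coefficient on $M_k$ is
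$$
f_k=\omega_k^{-1}\sum_gq_gM_k(g)=\omega_k^{-1}\Big(q_k-h_k\Big(1-\sum_{j<k}q_j\Big)\Big).
$$
It is bounded, $\mathcal I_k$-measurable and has mean zero. Conversely, $M_k(g)=0$ for $k>g$, so any such family $(f_k)$ gives $\mathcal I_g$-measurable $q_g$ with sum one and means $p_g$. The formula for $\kappa(q)^2$ is Parseval's identity. Finally, $\omega_k\gamma_k=\mathbb E[M_k(G)X_{<k}]=\omega_k\mathbb E[f_kX_{<k}]$. ∎

**Proof of Lemma 2.2.** Under the strong PTA, the cohort-period means are $\alpha_g+\lambda_t+ATT(g,t)1\{t\ge g\}$, with all terms unrestricted. So a linear estimator is consistent if and only if it equals $\sum_gp_ga_g'\overline{\Delta Y}_g$, where $\overline{\Delta Y}_g$ is the vector of mean changes in cohort $g$, and
$$
\sum_gp_ga_g=0,\qquad a_{g,s}=\sum_{t\ge s}w_{g,t}/p_g\quad(s\ge g).
$$
By (A.1), $a_g=\sum_kM_k(g)z_k$, where
$$
z_k=a_k-a_{>k}=a_k+\sum_{j\le k}p_ja_j/\mathbb P(G>k).
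$$

The coordinates $s\ge k$ of $z_k$ are fixed by $w$, and $\sum_{s\ge k}z_{k,s}X_s=Z_k$. The coordinates $s<k$ are free, because they affect $a_{g,s}$ only for $g\ge k>s$. Call them $-\beta_k$. They contribute $-\omega_k\beta_k'\hat\gamma_k$ to the estimator. For the stepwise estimator, $a_{g,s}$ is the same for all $g>s$, so $\beta=0$.

The asymptotic bias is $\mathbb E[a_G'X]=\sum_k\mathbb E[M_k(G)R_k]$, which is (2.1) by Lemma 2.1. At the benchmark, the asymptotic variance is $\mathbb E[(a_G'X)^2]$. This equals (2.2), because $G$ is independent of $X$ and the $M_k$ are orthogonal. ∎

**Proof of Lemma 2.3.** Under a flat rule, backward induction on $g$ gives $\mathbb E[\Delta Y_s\mid G=g]=\mathbb E[\Delta Y_s\mid G=\infty]$ for all $s<g$. For $t\ge G$, replace $Y_t(0)$ by
$$
Y_{G-1}+\sum_{s=G}^t\mathbb E[\Delta Y_s\mid G=\infty].
$$
The observed data are unchanged and the strong PTA now holds. So all DID estimators converge to the value of the target in the modified model. They include every $\hat\theta(\beta)$, whose limit is $\theta+b(\beta,q)$. ∎

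### A.2 Proofs for Section 3

**Proof of Theorem 3.1.** (a) The upper bound follows from (2.1), Lemma 2.1 and the Cauchy–Schwarz inequality. Suppose $B(\beta)>0$. Choose bounded, mean-zero, $\mathcal I_g$-measurable variables $\tilde m_g$ close to $m_g$ in $L^2$, and set
$$
f_g=\kappa\,\tilde m_g\Big/\Big(\sum_k\omega_k\mathbb E[\tilde m_k^2]\Big)^{1/2}.
$$
For small $\kappa$ this defines a rule of strength $\kappa$. The ratio $b(\beta,q)/\kappa$ does not depend on $\kappa$, and tends to $B(\beta)$ as $\tilde m\to m$. If $X$ is bounded, take $\tilde m=m$.

(b) Let $\beta$ minimize $B$. The normal equations say that $m_g$ is orthogonal to $\tilde X_g$. A dense subspace of a Hilbert space meets any closed subspace of finite codimension in a dense subset of the latter. So the bounded variables $\tilde m_g$ above can be chosen orthogonal to both $1$ and $\tilde X_g$. Then $\gamma_g=\mathbb E[f_g\tilde X_g]=0$, and Lemma 2.3 applies.

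(c) Under Assumption 2.3, $R_g-m_g=Z_g-\mathbb E[Z_g\mid\mathcal I_g]$ for every $\beta$. This variable is orthogonal to $m_g$, which gives (3.1). ∎

**Proof of Proposition 3.1.** By Lemma 2.2,
$$
b(\beta,q)=b(\beta^*,q)+\sum_g\omega_g(\beta_g^*-\beta_g)'\gamma_g.\tag{A.2}
$$
Write $f_g=\gamma_g'\Sigma_g^{-1}X_{<g}+f_g^\perp$, where $f_g^\perp$ is orthogonal to $X_{<g}$. Then $\kappa(q)^2=J+\sum_g\omega_g\mathbb E[(f_g^\perp)^2]$.

By Assumption 2.3, $\mathbb E[m_g^*X_{<g}]=\mathbb E[R_g^*X_{<g}]=0$. Hence $b(\beta^*,q)=\sum_g\omega_g\mathbb E[f_g^\perp m_g^*]$, and the Cauchy–Schwarz inequality gives the interval.

For sharpness, take $f_g^\perp=c\,m_g^*/B^*$ with $|c|\le\sqrt{\kappa^2-J}$, or $f_g^\perp=0$ if $B^*=0$. When $X$ is bounded, the resulting $f_g$ are bounded by a constant times $\kappa$. They define a rule for small $\kappa$. ∎

**Proof of Proposition 3.2.** The function $V$ is strictly convex and quadratic, and $B^2$ is convex and quadratic. The Pareto points are therefore the minimizers of $V+\lambda B^2$ for $\lambda\ge0$, together with their limit as $\lambda\to\infty$, which minimizes $V$ among the minimizers of $B$. The first-order conditions give the formula. The frontier is a point exactly when $\beta^*$ minimizes $B$, that is, when $\mathbb E[R_g^*\tilde X_g]=0$ for all $g$. This holds if $\tilde X_g$ is linear in $X_{<g}$.

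Otherwise some coordinate $\tilde X_{g,j}$ has a nonzero residual $d$ after projection on $X_{<g}$. Set $X_g=d$, and let later changes be independent noise, added to $\mathcal I_\infty$. For $ATT(g,g)$ we get $R_g^*=d/\omega_g$, so $\mathbb E[R_g^*\tilde X_{g,j}]=\mathbb E[d^2]/\omega_g>0$. ∎

### A.3 Proof of Theorem 4.1

Write $L=\log(e/\eta)$, and use $\lesssim$ for inequality up to a universal constant. On $H$, $\langle\cdot,\cdot\rangle$ is covariance and $\|\cdot\|$ is standard deviation. Conditional expectations given Gaussian subspaces are orthogonal projections. We use four standard facts, in which $\zeta$ is standard normal.

**(F1)** If $K\subset\mathbb R^d$ is closed, $\xi\sim N(0,I_d)$ and $\mathbb P(\xi\in K)\ge1/2$, then $\mathbb P(\operatorname{dist}(\xi,K)>s)\le1-\Phi(s)$ for $s\ge0$. This is Gaussian isoperimetry (Borell, 1975).

**(F2)** If $W=\max_j|\mathbb E[D\mid\mathcal F_j]|$ for a finite filtration, then $\mathbb E[e^{W^2/4}]\le4\,\mathbb E[e^{D^2/4}]$. This follows from Jensen's inequality and Doob's $L^2$ inequality applied to $e^{D^2/8}$. Note that $4\,\mathbb E[e^{\zeta^2/4}]=4\sqrt2<6$.

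**(F3)** If $\mathbb E[e^{W^2/4}]\le6$ and $\mathbb P(F)\ge\eta$, then $\mathbb E[W\mid F]\le2\sqrt{\log(6/\eta)}\lesssim\sqrt L$, by Jensen's inequality.

**(F4)** If $y\ge1$ and $\mathbb P(\zeta>z)=1/(2y)$, then $\mathbb E[\zeta\mid\zeta>z]^2\ge\max(2/\pi,\log y)$. Indeed, the normal hazard $r(z)=\mathbb E[\zeta\mid\zeta>z]$ is increasing, with $r(0)^2=2/\pi$ and $r(z)\ge z$. So $\log y=\int_0^zr\le r(z)^2$.

**Part (a).** Fix any $\beta$ and let $\bar b=\sup_qb(\beta,q)$. Steps 1–7 show that, for every rule $q$,
$$
|b(\beta^*,q)|\lesssim\sqrt L\,\bar b.\tag{A.3}
$$
Step 8 passes from linear estimators to all estimators.

*Step 1: Prices for the cohort shares.* We use the duality behind distribution-constrained optimal stopping (see Beiglböck et al., 2018, for that problem), in an elementary form.

For $g\in\bar{\mathcal G}$ let $\psi_g=\sum_kM_k(g)m_k$, which lies in $H_g$. By Lemma 2.1, $b(\beta,q)=\sum_g\mathbb E[q_g\psi_g]$. Keep the $\psi_g$ fixed, and take the supremum of this sum over rules with an arbitrary share vector $p'$. The result is a finite concave function of $p'$ on the simplex. It has a supporting affine function $p'\mapsto\sum_gp'_gc_g$ at the interior point $p$, and $\sum_gp_gc_g=\bar b$.

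Call a $\bar{\mathcal G}$-valued variable $\tau$ a stopping time if $\{\tau=g\}\in\mathcal I_g$ for all $g$. Then $\mathbb E[\psi_\tau]\le\mathbb E[c_\tau]$. Reversing the signs of all the Gaussian variables on which a rule depends preserves its shares and reverses its payoff. Hence $|b(\beta,q)|\le\bar b$ for all rules, and
$$
|\mathbb E[\psi_\tau]|\le\mathbb E[c_\tau]\quad\text{for every stopping time }\tau,\text{ whatever its distribution.}\tag{A.4}
$$
Constant $\tau$ give $c_g\ge0$. We may add an arbitrarily small constant to $\bar b$ and to every $c_g$, and so we assume $c_g>0$.

*Step 2: Blocks.* For $u\in(0,1]$, let $Q(u)$ be the date $g$ with $\mathbb P(G>g)<u\le\mathbb P(G\ge g)$. Then $\int_0^1c_{Q(u)}\,du=\bar b$.

Let $A$ be the smallest integer with $2^{1-A}\le\eta$. For $a=1,\dots,A$, choose $u_a$ to minimize $c_{Q(u)}$ on $(2^{-a},2^{1-a}]$, and put $g_a=Q(u_a)$. Set $g_0=0$. Then $g_1\le\dots\le g_A=\infty$, and
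$$
\mathbb P(G\ge g_a)\ge2^{-a},\qquad\mathbb P(G>g_{a-1})\le2^{2-a},\qquad\eta\le2^{2-a},\qquad\sum_a2^{-a}c_{g_a}\le\bar b .
$$
Block $a$ is the possibly empty set $\mathcal G_a=\{g\in\bar{\mathcal G}:g_{a-1}<g\le g_a\}$. Define $\Gamma_a=\sum_{i=1}^a(4/3)^{a-i}c_{g_i}$. Summing a geometric series with ratio $2/3$ gives
$$
\sum_a2^{-a}\Gamma_a\le3\bar b,\qquad\sum_a\sum_{g\in\mathcal G_a}p_g(c_g+\Gamma_a)\le13\bar b.\tag{A.5}
$$

Let $P_g$ be the projection on the span of $X_{<g}$, with $X_{<\infty}=X$ and $P_0=0$. By Assumption 2.3, its range lies in $H_g$. For $j\in\bar{\mathcal G}$, let $\Delta P_j$ be $P_j$ minus the projection at the preceding date in $\{0\}\cup\bar{\mathcal G}$. Put
$$
\Pi_a=P_{g_a}-P_{g_{a-1}},\qquad|Z|_1=\sum_a\|\Pi_aZ\|\quad(Z\in H).
$$

*Step 3: A decomposition.* Fix a rule $q$. Define $\mu_g\in H$ by $\langle Z,\mu_g\rangle=\mathbb E[Z\mid G=g]$ for all $Z\in H$. Then $\sum_gp_g\mu_g=0$ and $\mathbb E[f_kZ]=\langle Z,\mu_k-\mu_{>k}\rangle$.

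Since $m_k^*$ is orthogonal to $X_{<k}$ and $m_k-m_k^*$ lies in its span, we have $m_k-m_k^*=P_km_k$. By (2.1) and the orthogonality of the $M_k$,
$$
b(\beta,q)-b(\beta^*,q)=\sum_gp_g\langle\psi_g,\nu_g\rangle,\qquad\nu_g=\sum_kM_k(g)P_k(\mu_k-\mu_{>k}).
$$
For $j\le g$, (A.1) gives $\sum_{k\ge j}M_k(g)(\mu_k-\mu_{>k})=\mu_g-\mu_{\ge j}$. Writing $P_k=\sum_{j\le k}\Delta P_j$, we obtain
$$
\nu_g=P_g(\mu_g-x),\qquad x=\sum_{j\in\bar{\mathcal G}}\Delta P_j\,\mu_{\ge j}.
$$

Let $U_a=\sum_{g>g_a}p_g\nu_g$. Because $\sum_gp_g\nu_g=0$, we have $U_0=U_A=0$. Also $U_a=-\sum_{g\le g_a}p_g\nu_g$ lies in the range of $P_{g_a}$. Applying $P_{g_a}$ to its definition gives
$$
U_a=\mathbb P(G>g_a)\,P_{g_a}(\mu_{>g_a}-x),
$$
which is read as zero if $g_a=\infty$. Define
$$
e_g=\psi_g-\mathbb E[\psi_{g_a}\mid\mathcal I_g]\quad(g\in\mathcal G_a),\qquad d_a=P_{g_a}(\psi_{g_{a+1}}-\psi_{g_a})\quad(1\le a<A).
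$$
As $\nu_g\in H_g$, we have $\langle\psi_g,\nu_g\rangle=\langle e_g,\nu_g\rangle+\langle\psi_{g_a},\nu_g\rangle$ for $g\in\mathcal G_a$. Summing the second terms by parts yields
$$
b(\beta,q)-b(\beta^*,q)=\mathbb E[P_Ge_G]-\sum_gp_g\langle P_ge_g,x\rangle+\sum_{a<A}\mathbb P(G>g_a)\langle d_a,\mu_{>g_a}-x\rangle.\tag{A.6}
$$

*Step 4: Extremes within a block.* Fix a nonempty block $a$, and let $\sigma_g=\|e_g\|$. Given disjoint events $E_g\in\mathcal I_g$ for $g\in\mathcal G_a$, let $\tau=g$ on $E_g$ and $\tau=g_a$ elsewhere. Then $\mathbb E[\psi_\tau]=\sum_g\mathbb E[e_g1_{E_g}]$, so (A.4) gives
$$
\sum_{g\in\mathcal G_a}\mathbb E[(e_g-c_g)1_{E_g}]\le c_{g_a}\le\Gamma_a.\tag{A.7}
$$

We use this twice. First let $y_g=1+c_g/\Gamma_a$. If $\sigma_g>0$, take a single event, the upper tail of $e_g$ with probability $1/(2y_g)$. Then $\mathbb E[e_g\mid E_g]\le c_g+2y_g\Gamma_a\le3y_g\Gamma_a$. By (F4),
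$$
\sigma_g\big(1+\sqrt{\log y_g}\big)\lesssim y_g\Gamma_a=c_g+\Gamma_a.\tag{A.8}
$$

Second, in the spirit of the threshold rule of Samuel-Cahn (1984), let $E_g$ be the event that $g$ is the first date in the block with $e_g>c_g+4\Gamma_a$. By (A.7), the union of these events has probability at most $1/4$. By symmetry,
$$
\mathbb P\big(|e_g|\le c_g+4\Gamma_a\text{ for all }g\in\mathcal G_a\big)\ge1/2 .
$$

Write these $e_g$ as linear functions of a standard normal vector $\xi$. Let $D$ be the distance from $\xi$ to the closed set defined by the displayed inequalities. Then $|e_g|\le c_g+4\Gamma_a+\sigma_gD$. Conditioning on $X_{<g}$ gives
$$
|P_ge_g|\le c_g+4\Gamma_a+\sigma_gW,\qquad W=\max_{g\in\mathcal G_a}\mathbb E[D\mid X_{<g}].
$$
By (F1) and (F2), $\mathbb E[e^{W^2/4}]\le6$.

Now $W^2/4=\log(y_g/\eta)+\log(\eta e^{W^2/4}/y_g)$, and $\sqrt{\log s}\le s/2$ for $s\ge1$. Therefore
$$
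W\le2\sqrt{\log(y_g/\eta)}+(\eta/y_g)e^{W^2/4}.
$$
With (A.8), this gives $|P_ge_g|\lesssim\sqrt L\,(c_g+\Gamma_a)+\eta\,\Gamma_ae^{W^2/4}$. The last term is the same for all $g$ in the block. Hence
$$
\mathbb E\big[|P_Ge_G|\,1\{G\in\mathcal G_a\}\big]\lesssim\sqrt L\sum_{g\in\mathcal G_a}p_g(c_g+\Gamma_a)+2^{-a}\Gamma_a .
$$
Summing over blocks and using (A.5),
$$
\mathbb E|P_Ge_G|\lesssim\sqrt L\,\bar b.\tag{A.9}
$$

*Step 5: Loadings on earlier blocks.* We claim that, for $1\le a\le A$ and dates $k,k'\ge g_a$,
$$
|P_{g_a}(\psi_k-\psi_{k'})|_1\lesssim c_k+c_{k'}+\Gamma_a.\tag{A.10}
$$
Let $Z=\psi_k-\psi_{k'}$. For each $i\le a$ with $\Pi_iZ\ne0$, put $\zeta_i=\Pi_iZ/\|\Pi_iZ\|$ and $F_i=\{\zeta_i\ge\Phi^{-1}(1/4)\}$. For the other $i\le a$, let $F_i$ be the sure event. Let $F=\bigcap_{i\le a}F_i$.

The $\zeta_i$ are independent standard normals, they are independent of $Z-P_{g_a}Z$, and $F_i\in\mathcal I_{g_i}$. So
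$$
\mathbb E[Z\mid F]=r_0\,|P_{g_a}Z|_1,\qquad r_0=\mathbb E[\zeta\mid\zeta\ge\Phi^{-1}(1/4)]>0 .
$$

Let $\tau$ and $\tau'$ both equal $g_i$ if $i$ is the first index at which $F_i$ fails. On $F$, let $\tau=k$ and $\tau'=k'$. These are stopping times, and $\psi_\tau-\psi_{\tau'}=Z1_F$. The probability of a first failure at $i$ is at most $\frac14(4/3)^{a-i+1}\mathbb P(F)$. Applying (A.4) to both stopping times,
$$
\mathbb E[Z1_F]\le\mathbb P(F)\big(c_k+c_{k'}+\tfrac23\Gamma_a\big).
$$
This proves (A.10).

For $g\in\mathcal G_a$ we have $|P_ge_g|_1\le|P_{g_{a-1}}(\psi_g-\psi_{g_a})|_1+\sigma_g$. So (A.8) and (A.10) give
$$
|P_ge_g|_1\lesssim c_g+\Gamma_a\quad(g\in\mathcal G_a),\qquad\|d_a\|\le|d_a|_1\lesssim\Gamma_{a+1}.\tag{A.11}
$$

*Step 6: Distortion of the untreated pool.* For a unit vector $Z\in H$ and $g\in\mathcal G$, (F3) gives $\mathbb E[Z\mid G>g]\lesssim\sqrt L$. So $\|\mu_{>g}\|\lesssim\sqrt L$.

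Next let $Z$ be a unit vector in the range of $\Pi_a$. For $k\in\mathcal G_a$ put
$$
N_k=\sum_{j\in\mathcal G_a,\ j\le k}\frac{\Delta P_jZ}{\mathbb P(G\ge j)} .
$$
This sequence has independent centered Gaussian increments, with total variance at most $4^a$. By the definition of $x$,
$$
\langle Z,x\rangle=\sum_{j\in\mathcal G_a}\mathbb E[\Delta P_jZ\mid G\ge j]=\mathbb E\big[N_{\min(G,g_a)}1\{G>g_{a-1}\}\big].
$$
Apply (F2) and (F3) to $2^{-a}\max_k|N_k|$. The right side is $\lesssim\mathbb P(G>g_{a-1})\,2^a\sqrt L\lesssim\sqrt L$. Hence
$$
\max_a\|\Pi_ax\|\lesssim\sqrt L .
$$

*Step 7: Combining the bounds.* Since $x=\sum_a\Pi_ax$, Step 6 gives $|\langle Z,x\rangle|\lesssim\sqrt L\,|Z|_1$ for all $Z\in H$. By (A.11) and (A.5), the last two terms of (A.6) are bounded in absolute value by a universal multiple of
$$
\sqrt L\Big(\sum_a\sum_{g\in\mathcal G_a}p_g(c_g+\Gamma_a)+\sum_{a<A}2^{-a}\Gamma_{a+1}\Big)\lesssim\sqrt L\,\bar b .
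$$
Together with (A.9) and $|b(\beta,q)|\le\bar b$, this proves (A.3).

*Step 8: A flat rule.* The rules form a closed, bounded, convex subset of a Hilbert space, which is weakly compact. So the set of vectors $(b(\beta^*,q),(\gamma_g)_g)$ that they generate is convex and compact. By (A.2), $b(\beta,q)$ is affine in this vector and affine in $\beta$.

The minimax theorem (Sion, 1958) allows us to exchange infimum and supremum for a continuous bi-affine function on two convex sets, one of them compact. Thus
$$
\inf_\beta\max_qb(\beta,q)=\sup_q\inf_\beta b(\beta,q)=\max_{q\ \rm flat}b(\beta^*,q),
$$
because the inner infimum is $-\infty$ unless $q$ is flat. Let $q^\circ$ attain the last maximum. Taking the infimum over $\beta$ in (A.3) gives the first claim of (a). Lemma 2.3 then gives (4.1).

**Part (b).** Take $T=3$, $\mathcal G=\{2,3\}$, $p_3=p_\infty=\eta$ and $\theta=ATT(3,3)$. Then $Z_2=0$, $\omega_3Z_3=\varepsilon_3-\varepsilon_2$ and $f_3=(q_3-q_\infty)/\eta$.

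The stepwise estimator has bias $-\mathbb E[f_3\varepsilon_2]$. Since $q_3+q_\infty=1-q_2$ is independent of $\varepsilon_2$ and has mean $2\eta$, this is at most $2\,\mathbb E|\varepsilon_2|\le2$ in absolute value.

The efficient estimator has $\omega_3R_3^*=\varepsilon_3-(\varepsilon_1+\varepsilon_2)/2$. Let $z=\Phi^{-1}(1-\eta)$, and take
$$
q_2=1\{|\varepsilon_1|\le z\},\qquad q_3=1\{\varepsilon_1<-z\},\qquad q_\infty=1\{\varepsilon_1>z\}.
$$
Its bias is $\mathbb E[\varepsilon_1\mid\varepsilon_1>z]$, which is at least $\sqrt{\log(1/(2\eta))}$ by (F4).

**Part (c).** With one date, $b(\beta,q)=\mathbb E[q_gm_g]$. If $m_g\ne0$, its absolute value is maximized by the indicator of the upper tail of $m_g$ with probability $p_g$. The maximum is $\phi(\Phi^{-1}(p_g))\|m_g\|$, and $\|m_g\|=B(\beta)/\sqrt{\omega_g}$. The variable $m_g^*$ is orthogonal to $X_{<g}$, and hence independent of it. So the maximizing rule for $\beta^*$ is flat, and Lemma 2.3 applies. If $m_g^*=0$, the efficient estimator has no bias under any rule. ∎

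### A.4 Proof of Proposition 5.1

(a) The sample covariance matrices in the regressions converge, and eventually have the same null spaces as their limits. So $\hat\beta$ converges under every distribution. Under the strong PTA $\hat\gamma_g=O_p(n^{-1/2})$, which gives consistency. At the benchmark the limit of $\hat\beta$ is $\beta^*$, which gives the variance $V^*$.

Under a rule $q$, the limit $\beta(q)$ is a function of the moments $\mathbb E[q_gX]$ and $\mathbb E[q_gXX']$, continuous at the benchmark. We have $|q_g-p_g|\le1$, $\mathbb E[(q_g-p_g)^2]\le\kappa^2$ and $\mathbb E|X|^2<\infty$. So these moments approach their benchmark values uniformly as $\kappa\to0$. Hence
$$
|b(\beta(q),q)|\le\kappa B(\beta(q))=\kappa(B^*+o(1)).
$$
Theorem 3.1 gives the matching lower bound.

(b) Since $X$ has a density, all the population regressions are nonsingular. Let $Z$ be a linear function of $X$, and let $F_s$ be its population recursive forecast from $X_{<s}$. Then $F_{T+1}=Z$, and $F_s$ is the projection of $F_{s+1}$ on $(1,X_{<s})$ in the population $\{G>s\}$.

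Let $g^+$ be the adoption date after $g$, or $T+1$ if there is none, and put $\mathcal I_{T+1}=\mathcal I_\infty$. The population $\{G>s\}$ is the same for $g\le s<g^+$. So $F_g$ is the projection of $F_{g^+}$ on $(1,X_{<g})$ in $\{G>g\}$.

Suppose inductively that $F_{g^+}=\mathbb E[Z\mid\mathcal I_{g^+}]$. Both $X_{<g}$ and $\mathbb P(G>g\mid\mathcal I_\infty)$ are $\mathcal I_g$-measurable. So $F_{g^+}-\mathbb E[Z\mid\mathcal I_g]$ is orthogonal to $(1,X_{<g})$ in $\{G>g\}$. Since $\mathbb E[Z\mid\mathcal I_g]$ is linear in $X_{<g}$, it equals $F_g$. Taking $Z=Z_g$ shows that $m_g=0$ at $\beta(q)$, and (2.1) gives zero bias. ∎
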